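\documentclass[10pt]{article}
\usepackage[a4paper,left=32mm,right=32mm,top=32mm,bottom=32mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dmu}{\,\mathrm{d}\mu}
\newcommand{\df}{\,\mathrm{d}f}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\U}{U_{ad}(\beta)}
\newcommand{\Us}{U^*_{ad}(\beta)}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Frequency range optimization of a boundary absorption\\ by norm continuity of the Helmholtz operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

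\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the optimal placement of a fixed quantity of absorbing material on the boundary of a bounded $(\eps,\infty)$-domain of $\R^n$, equipped with a $d$-upper regular measure, $d\in\,]n-2,n[$. A theorem of Magoul\`es, Menoux and Rozanova-Pierrat states that the relaxed acoustical energy, at one frequency or on a frequency range, attains its minimum, that this minimum is the infimum over characteristic functions, and that the energy is Fr\'echet differentiable. We give a short proof for any compact range of positive frequencies, whenever the direct problem is uniquely solvable, as their statement presupposes. Existence follows from the continuity, in operator norm, of the Helmholtz operator with respect to the weak$^*$ topology of the distributions. The derivative follows from one exact identity. We also show that unique solvability can fail under the original assumptions. The existence and relaxation statements are then proved without it, the energy being the least energy of a solution, or $+\infty$ if there is none.
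\end{abstract}

\section{Introduction}

We study how to distribute a porous material on a fixed wall, possibly fractal, so as to minimize the energy of a time-harmonic sound field. The unknown is a function $\chi$ in the Robin condition of a Helmholtz problem, equal to $1$ on the porous part of the wall and to $0$ on the reflecting part. As in~\cite{MMR}, we call a pair $(\Omega,\mu)$ a \emph{Sobolev admissible domain} of $\R^n$, $n\ge2$, if
\begin{enumerate}
\item[(a)] $\Omega$ is a bounded $(\eps,\infty)$-domain for some $\eps>0$;
\item[(b)] $\mu$ is a finite positive Borel measure with support $\partial\Omega$, and there are $d\in\,]n-2,n[$ and $c_d>0$ such that $\mu(B_r(x))\le c_dr^d$ for all $x\in\partial\Omega$ and $r\in\,]0,1]$.
\end{enumerate}
The notion in (a) is that of Jones~\cite{Jones}.

\begin{definition}\label{DefEps}
A domain $\Omega$ is an \emph{$(\eps,\infty)$-domain} if any two points $x\neq y$ of $\Omega$ are joined in $\Omega$ by a curve of length at most $|x-y|/\eps$, all of whose points $z$ satisfy $\dist(z,\partial\Omega)\ge\eps|x-z||y-z|/|x-y|$.
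\end{definition}

The problem, motivated by the cost of porous materials, was posed by Magoul\`es, Menoux and Rozanova-Pierrat~\cite{MMR}. Their main result~\cite[Theorem~4]{MMR} gives an optimal relaxed distribution and the derivative of the energy, at one frequency and on a frequency range. Their proof uses norms depending on $\chi$, an a priori estimate uniform in $\chi$, and an extraction of subsequences which converge first weakly and then strongly. The derivative is obtained from a linearized problem and a Lagrangian in four real fields. The same scheme for existence is applied to a convected Helmholtz equation in~\cite{ALPR}. Earlier, Mazari and Privat~\cite[Lemma~6]{MP} treated a real coercive Robin problem on a $C^2$ domain, also by extraction. For the optimization of the boundary itself we refer to~\cite{MNOR,HRT21,HRT23}, and for impedance optimization in exterior scattering to~\cite{Claret}.

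In this article we follow the operator of the problem instead of its solutions. Because the trace is compact, this operator is continuous \emph{in norm} on the compact set of all pairs (frequency, relaxed distribution). So is its inverse, and the energy is therefore a continuous function on a compact set. No a priori estimate and no extraction of solutions is needed, and the pure Robin and mixed problems are treated together. The derivative comes from an exact formula for the increment of the energy, whose quadratic remainder is uniform in the frequency. The tools are classical: weak convergence between two compact operators becomes norm convergence, densities are approximated by sets cell by cell (compare~\cite[Proposition~7.2.14]{HP}), and increments are paired with an adjoint state (see~\cite{Allaire}). Our contribution is to reduce the theorem to these three facts. No result of~\cite{MMR} is used.

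The theorem of~\cite{MMR} appears below as Theorem~\ref{ThMain}. It speaks of \emph{the} solution of the direct problem, and we write out the unique solvability that this presupposes as condition~\eqref{EqW}. In~\cite[Theorem~2]{MMR} this condition is asserted to hold always. That assertion is false: in Subsection~\ref{SubExample} we give admissible data with no solution for any $\chi$, so that~\cite[Theorem~4]{MMR}, read literally, fails too. Theorem~\ref{ThGeneral} shows that its existence and relaxation statements nevertheless hold without~\eqref{EqW}, once the energy is defined as the least energy of a solution. Three smaller points of the statement are settled in Remarks~\ref{RemAdj}--\ref{RemMin}: the form of the adjoint problem, ranges reaching the frequency zero, and a lower bound imposed on $\chi$ in the pure Robin case.

The paper is organized as follows. Section~\ref{SecModel} presents the model and a criterion for its well-posedness. Section~\ref{SecOpt} states the main result and proves it, the existence part in Subsection~\ref{SubExist} and the derivative in Subsection~\ref{SubDer}. Section~\ref{SecUndamped}, which is not needed for that proof, deals with the case where~\eqref{EqW} fails.

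\section{The model and its well-posedness}\label{SecModel}

Let $(\Omega,\mu)$ be a Sobolev admissible domain. We write $\partial\Omega=\Gamma_{Dir}\cup\Gamma_{Neu}\cup\Gamma$, where the three parts overlap in $\mu$-null sets, $\Gamma_{Dir}$ and $\Gamma$ are closed, and $\mu(\Gamma)=1$. The case $\Gamma=\partial\Omega$ is allowed. Let $I\subset\,]0,+\infty[$ be a compact interval of frequencies, possibly a single point, and let $k=k(f)=2\pi f/c$ with $c>0$. The material is described by a continuous map $\alpha:I\to L^\infty(\Gamma,\mu)$ with $\re\alpha(f)>0$ and $\im\alpha(f)<0$ $\mu$-a.e. Given $F\in L^2(\Omega)$, $\eta\in L^2(\Gamma,\mu)$ and a real $\chi\in L^\infty(\Gamma,\mu)$, the direct problem is
\begin{equation}\label{EqHelm}
\begin{cases}
(\Delta+k^2)u=F\ \text{ in }\Omega,\\
u=0\ \text{ on }\Gamma_{Dir},\qquad \frac{\partial u}{\partial n}=0\ \text{ on }\Gamma_{Neu},\qquad \frac{\partial u}{\partial n}+\alpha(f)\chi u=\eta\ \text{ on }\Gamma.
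\end{cases}
\end{equation}
Its functional framework, the same as in~\cite{MMR}, rests on the following known result. See~\cite[Theorem~1]{Jones} for the extension property, which with Rellich's theorem gives the first assertion, and~\cite[Corollaries~7.3 and~7.4]{Biegert}, \cite[Theorem~2.1]{HRT23} for the trace.

\begin{theorem}\label{ThTrace}
For a Sobolev admissible domain $(\Omega,\mu)$, the embedding $H^1(\Omega)\subset L^2(\Omega)$ is compact. Restricting to $\partial\Omega$ the quasi-continuous representative of any $H^1(\R^n)$-extension defines a compact linear operator $\Tr:H^1(\Omega)\to L^2(\partial\Omega,\mu)$.
\end{theorem}

We work in the complex Hilbert space
\[
V=\{v\in H^1(\Omega)\mid \Tr v=0\ \ \mu\text{-a.e. on }\Gamma_{Dir}\},
\]
always with the inner product $(\cdot,\cdot)$ and the norm $\|\cdot\|$ of $H^1(\Omega)$. In integrals over $\Gamma$ we omit the symbol $\Tr$. For $g\in L^\infty(\Gamma,\mu)$, the Riesz theorem defines operators $M$, $T_g$ on $V$ and a vector $b\in V$ by
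\[
(Mu,\phi)=\int_\Omega u\overline\phi\dx,\qquad (T_gu,\phi)=\int_\Gamma gu\overline\phi\dmu,\qquad (b,\phi)=\int_\Gamma\eta\overline\phi\dmu-\int_\Omega F\overline\phi\dx.
\]
By Theorem~\ref{ThTrace}, $M$ and $T_g$ are compact, and $\|T_g\|\le\|\Tr\|^2\|g\|_\infty$. We set
\begin{equation}\label{EqL}
L(f,\chi)=\Id-(1+k^2)M+T_{\alpha(f)\chi},
\end{equation}
so that
\[
(L(f,\chi)u,\phi)=\int_\Omega\nabla u\cdot\nabla\overline\phi\dx-k^2\int_\Omega u\overline\phi\dx+\int_\Gamma\alpha(f)\chi u\overline\phi\dmu.
\]
A weak solution of~\eqref{EqHelm} is a function $u\in V$ with $L(f,\chi)u=b$. The last formula shows the symmetry
\begin{equation}\label{EqSym}
(L(f,\chi)v,\overline w)=(L(f,\chi)w,\overline v)\qquad(v,w\in V).
\end{equation}

\begin{theorem}\label{ThWP}
Let $f\in I$ and $\chi\ge0$. Problem~\eqref{EqHelm} has exactly one weak solution if and only if $\ker L(f,\chi)=\{0\}$, and then $L(f,\chi)$ has a bounded inverse. Moreover,
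\begin{equation}\label{EqKer}
\ker L(f,\chi)=\{v\in V\mid (1+k^2)Mv=v,\ \ \chi\Tr v=0\ \ \mu\text{-a.e. on }\Gamma\}.
\end{equation}
\end{theorem}

\begin{proof}
The first assertion is the Fredholm alternative for~\eqref{EqL}. If $L(f,\chi)v=0$, then $0=\im(L(f,\chi)v,v)=\int_\Gamma\im\alpha(f)\,\chi|v|^2\dmu$. Hence $\chi\Tr v=0$, and~\eqref{EqL} gives $(1+k^2)Mv=v$. The converse inclusion is immediate.
\end{proof}

The elements of~\eqref{EqKer} are the \emph{undamped modes}: eigenfunctions of the Laplacian, with the Dirichlet condition on $\Gamma_{Dir}$ and the Neumann condition elsewhere, which vanish on the absorbing material. This obstruction is familiar for damped waves; see for instance~\cite{CST}. Since $M$ is compact, it can occur only on a finite subset of $I$, independent of $\chi$ and $\alpha$.

\section{Parametric optimization on a Sobolev admissible domain}\label{SecOpt}

Fix a volume fraction $\beta\in\,]0,1[$. The relaxed and the admissible distributions are
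\begin{align*}
\Us&=\Big\{\chi\in L^\infty(\Gamma,\mu)\ \Big|\ 0\le\chi\le1\ \ \mu\text{-a.e.},\ \int_\Gamma\chi\dmu=\beta\Big\},\\
\U&=\big\{\chi\in\Us\ \big|\ \chi\in\{0,1\}\ \ \mu\text{-a.e.}\big\}.
\end{align*}
We give $\Us$ the weak$^*$ topology. It is a bounded weak$^*$ closed set and $L^1(\Gamma,\mu)$ is separable, so it is compact and metrizable by the Banach--Alaoglu theorem.

For constants $A,B,C\ge0$ with $A^2+B^2>0$, put
\[
Q(u,v)=A\int_\Omega u\overline v\dx+B\int_\Omega\nabla u\cdot\nabla\overline v\dx+C\int_\Gamma u\overline v\dmu,\qquad Q(u)=Q(u,u).
\]
This is a bounded nonnegative Hermitian form on $V$. Writing $u(f,\chi)$ for the weak solution of~\eqref{EqHelm}, we define the energies
\[
J^*(f,\chi)=Q(u(f,\chi)),\qquad \hat J^*(\chi)=\int_IJ^*(f,\chi)\df,
\]
and denote by $J$ and $\hat J$ their restrictions to $\chi\in\U$. The notation $u(f,\chi)$ requires that
\begin{equation}\label{EqW}
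\text{problem~\eqref{EqHelm} has exactly one weak solution for each }(f,\chi)\in I\times\Us.\tag{W}
\end{equation}
For statements about a single frequency $f_0$ one may take $I=\{f_0\}$. Here is the main result.

\begin{theorem}\label{ThMain}
Let $(\Omega,\mu)$, $\Gamma$, $F$, $\eta$, $\alpha$ and the compact interval $I$ be as in Section~\ref{SecModel}. Let $\beta\in\,]0,1[$ and $f_0\in I$, and assume~\eqref{EqW}. Then there are $\chi^{opt},\hat\chi^{opt}\in\Us$ such that
\begin{align}
J^*(f_0,\chi^{opt})&=\min_{\chi\in\Us}J^*(f_0,\chi)=\inf_{\chi\in\U}J(f_0,\chi),\label{EqMin}\\
\hat J^*(\hat\chi^{opt})&=\min_{\chi\in\Us}\hat J^*(\chi)=\inf_{\chi\in\U}\hat J(\chi).\label{EqMinHat}
\end{align}
Moreover, for $f\in I$, the functionals $J^*(f,\cdot)$ and $\hat J^*$ are defined near every $\chi\in\Us$ in the real space $L^\infty(\Gamma,\mu)$, and are Fr\'echet differentiable at $\chi$. For every real $h\in L^\infty(\Gamma,\mu)$,
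\begin{align}
\langle D_\chi J^*(f,\chi),h\rangle&=-\int_\Gamma h\,\re\big(\alpha(f)\,u\,p\big)\dmu,\label{EqDer}\\
\langle D_\chi\hat J^*(\chi),h\rangle&=\int_I\langle D_\chi J^*(f,\chi),h\rangle\df,\label{EqDerHat}
\end{align}
where $u=u(f,\chi)$, and $p=p(f,\chi)\in V$ is the unique solution of the adjoint problem
\begin{equation}\label{EqAdj}
\forall\phi\in V\qquad (L(f,\chi)p,\phi)=2Q(\overline u,\phi).
\end{equation}
\end{theorem}

\begin{remark}\label{RemAdj}
We have $\Delta u=F-k^2u\in L^2(\Omega)$. By the equation for $u$, the right-hand side of~\eqref{EqAdj} equals
\[
\int_\Omega(2A\overline u-2B\Delta\overline u)\,\overline\phi\dx+\int_\Gamma(2C\overline u-2B\chi\overline\alpha\,\overline u+2B\overline\eta)\,\overline\phi\dmu.
\]
Thus~\eqref{EqAdj} is equation~(26) of~\cite{MMR}, up to two corrections. The $\Tr u$ on the left of that equation should read $\Tr p$. The term $2B\overline\eta$ is absent from it, the computation in~\cite{MMR} being made for $\eta=0$.
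\end{remark}

\subsection{Existence of optimal distributions}\label{SubExist}

\begin{lemma}\label{LemNorm}
The map $(f,\chi)\mapsto L(f,\chi)$ is continuous on $I\times\Us$ for the operator norm.
\end{lemma}

\begin{proof}
Let $(f_j,\chi_j)\to(f,\chi)$. Then $g_j=\alpha(f_j)\chi_j-\alpha(f)\chi$ is bounded in $L^\infty(\Gamma,\mu)$ and tends to $0$ weakly$^*$. By~\eqref{EqL}, it suffices to show that $\|T_{g_j}\|\to0$. Now
\[
\|T_{g_j}\|=\sup_{w\in\mathcal K}\Big|\int_\Gamma g_jw\dmu\Big|,\qquad \mathcal K=\{\Tr v\,\Tr\overline\phi\mid \|v\|\le1,\ \|\phi\|\le1\}.
\]
The set $\mathcal K$ is relatively compact in $L^1(\Gamma,\mu)$, because $\Tr$ is compact and the product $L^2\times L^2\to L^1$ is continuous. A bounded sequence of linear functionals which tends to $0$ pointwise does so uniformly on compact sets.
\end{proof}

\begin{lemma}\label{LemDense}
Every $\chi\in\Us$ is the weak$^*$ limit of a sequence $\chi_j\in\U$ with $\chi_j=0$ on $\{\chi=0\}$.
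\end{lemma}

\begin{proof}
Cut $\Gamma$ into finitely many Borel cells $D$ of diameter at most $1/j$. As $d>0$, the measure $\mu$ has no atoms. By Sierpi\'nski's theorem~\cite{Sierpinski}, a Borel set $Z$ then has Borel subsets of every measure in $[0,\mu(Z)]$. Since $\chi\le1$, we can thus choose in each $D\cap\{\chi>0\}$ a subset of measure $\int_D\chi\dmu$. Let $\chi_j\in\U$ be the characteristic function of the union of these subsets. The difference $\chi_j-\chi$ is bounded by $1$ and has integral zero on each cell. Hence, for $w\in C(\Gamma)$,
\[
\Big|\int_\Gamma(\chi_j-\chi)w\dmu\Big|\le\sup_{|x-y|\le1/j}|w(x)-w(y)|\longrightarrow0.
\]
We conclude by the density of $C(\Gamma)$ in $L^1(\Gamma,\mu)$.
\end{proof}

\begin{proof}[Proof of~\eqref{EqMin} and~\eqref{EqMinHat}]
By~\eqref{EqW} and Theorem~\ref{ThWP}, each $L(f,\chi)$ is invertible. Inversion is continuous in operator norm, so by Lemma~\ref{LemNorm} the function
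\[
J^*(f,\chi)=Q\big(L(f,\chi)^{-1}b\big)
\]
is continuous on the compact space $I\times\Us$. In particular it is bounded, and $\hat J^*$ is continuous by dominated convergence. Therefore $J^*(f_0,\cdot)$ and $\hat J^*$ attain their minima on $\Us$. These minima equal the infima over $\U$, which is dense by Lemma~\ref{LemDense}.
\end{proof}

\subsection{Shape derivative of the energy}\label{SubDer}

\begin{proof}[Proof of~\eqref{EqDer} and~\eqref{EqDerHat}]
Fix $\chi\in\Us$. We use only that $L=L(f,\chi)$ is invertible for this $\chi$ and all $f\in I$. Then $L^{-1}$, $u$ and $p$ are continuous in $f$, hence bounded on $I$. All the bounds below are uniform in $f\in I$.

For $\|h\|_\infty$ small, the Neumann series shows that $L(f,\chi+h)=L+T_{\alpha h}$ is invertible, with an inverse of norm at most $2\max_I\|L^{-1}\|$. The increment $\delta=u(f,\chi+h)-u$ satisfies
\[
(L+T_{\alpha h})\delta=-T_{\alpha h}u,\qquad\text{so that}\qquad\|\delta\|=O(\|h\|_\infty).
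\]
Take $\phi=\overline\delta$ in~\eqref{EqAdj}, then use~\eqref{EqSym} and the equation for $\delta$:
\[
2Q(\delta,u)=2Q(\overline u,\overline\delta)=(Lp,\overline\delta)=(L\delta,\overline p)=-\int_\Gamma\alpha h\,(u+\delta)\,p\dmu.
\]
Since $Q(u+\delta)-Q(u)=2\re Q(\delta,u)+Q(\delta)$, we obtain the exact identity
\begin{equation}\label{EqId}
J^*(f,\chi+h)-J^*(f,\chi)=-\int_\Gamma h\re(\alpha up)\dmu+\Big[Q(\delta)-\int_\Gamma h\re(\alpha\delta p)\dmu\Big].
\end{equation}
The first term on the right is linear in $h$, continuous in $f$, and $O(\|h\|_\infty)$. The bracket is $O(\|h\|_\infty^2)$. This proves the Fr\'echet differentiability of $J^*(f,\cdot)$ and~\eqref{EqDer}. Integrating~\eqref{EqId} over $I$ proves that of $\hat J^*$ and~\eqref{EqDerHat}. The proof of Theorem~\ref{ThMain} is complete.
\end{proof}

\begin{remark}\label{RemZero}
The range in~\cite{MMR} is only said to be bounded. If it stays away from $0$, one passes to its closure. The proof above uses neither $f>0$ nor the signs of $\alpha$, so it also covers $]0,f_1]$ when $\alpha$ extends continuously to $f=0$ and~\eqref{EqW} holds on $[0,f_1]$. Some such condition is needed. For $\Gamma=\partial\Omega$, $\alpha=(1-i)f$, $F=1$, $\eta=0$ and $A=B=1$, testing with $\phi=1$ gives $\|u\|\ge\mathrm{const}/f$ for small $f$, so that $\hat J^*\equiv+\infty$.
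\end{remark}

\begin{remark}\label{RemMin}
For $\Gamma=\partial\Omega$, the class $\Us$ is restricted in~\cite{MMR} by requiring $\chi\ge\chi_{min}>0$ on the support of $\chi$. We do not need this restriction, and it can remove the minimizer. Indeed, take any $\chi_0\in\Us$ and let $F=k(f_0)^2$, $\eta=\alpha(f_0)\chi_0$, $A=C=0$, $B=1$. Then $u=1$ is a solution for $\chi_0$, with zero energy. Conversely, a solution with zero energy for some $\chi$ is constant, hence equal to $1$ by the equation, and the boundary condition forces $\chi=\chi_0$. So $\chi_0$ is the only minimizer, and the infimum is not attained in any class which contains $\U$ and omits $\chi_0$.
\end{remark}

\section{Optimization in the presence of undamped modes}\label{SecUndamped}

By Theorem~\ref{ThWP}, condition~\eqref{EqW} holds if no eigenfunction with eigenvalue in $k(I)^2$ vanishes on a subset of $\Gamma$ of positive measure. This is the case for every $I$ on the square of~\cite[Section~4]{MMR}, where $\Gamma$ is a side and the traces of the eigenfunctions are nonzero trigonometric polynomials. We now show that it is not always the case, and then dispense with~\eqref{EqW}.

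\subsection{An admissible problem without solution}\label{SubExample}

Let $S=\,]-1,1[^2$, let $\Gamma$ be the middle-thirds Cantor set of the segment $\{0\}\times[-\frac12,\frac12]$, and let $\Omega=S\setminus\Gamma$. Take for $\Gamma_{Dir}$ the vertical sides of $S$ and for $\Gamma_{Neu}$ the horizontal ones. Let $\mu$ be the sum of the arc length on $\partial S$ and the Cantor probability measure on $\Gamma$. It is $d$-upper regular with $d=\log2/\log3$.

We check Definition~\ref{DefEps}, writing $\kappa$, $\kappa'$ for positive absolute constants. For $x,y\in\Omega$ and $r=|x-y|$, it suffices to find a curve of length $O(r)$ along which
\[
\dist(z,\partial\Omega)\ge\kappa\min(|z-x|,|z-y|).
\]
If $x$ and $y$ lie in the same closed half $\{\pm x_1\ge0\}$ of $S$, such a curve exists inside that rectangle. Otherwise, recall that every segment of length $\rho$ on the axis $\{x_1=0\}$ contains a segment of length $\kappa\rho$ which misses $\Gamma$. Hence there is a point $m\in S$ on the axis, within $2r$ of $x$ and $y$, with $\dist(m,\partial\Omega)\ge\kappa r$. Join $x$ to $m$ and $m$ to $y$ inside the two rectangles. On the first arc, $\dist(z,\partial\Omega)$ is at least $\kappa\min(|z-x|,|z-m|)$ and at least $\kappa r-|z-m|$. As $|z-x|=O(r)$, it is at least $\kappa'|z-x|$. The second arc is symmetric. Thus $(\Omega,\mu)$ is Sobolev admissible.

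Now let $k(f_0)=\pi$ and $v(x)=\sin\pi x_1$, which belongs to $V$ and vanishes on $\Gamma$. Almost every horizontal line misses $\Gamma$, and any $\phi\in V$ is in $H^1_0(]-1,1[)$ on almost every such line. Integration by parts in $x_1$ gives $\int_\Omega\nabla v\cdot\nabla\overline\phi\dx=\pi^2\int_\Omega v\overline\phi\dx$. So $L(f_0,\chi)v=0$ for every $\chi$. If $F=v$ and $\eta=0$, a weak solution $u$ would satisfy, by~\eqref{EqSym},
\[
-\int_\Omega v^2\dx=(b,v)=(L(f_0,\chi)u,v)=(L(f_0,\chi)v,\overline u)=0,
\]
which is absurd. Hence~\eqref{EqHelm} has no solution at $f_0$, whatever $\chi$ and $\alpha$ are.

\subsection{Optimal distributions without uniqueness}

We extend the definition of the energy by
\begin{equation}\label{EqJext}
J^*(f,\chi)=\inf\{Q(u)\mid u\in V,\ L(f,\chi)u=b\}\in[0,+\infty],
\end{equation}
with $\inf\emptyset=+\infty$, and define $\hat J^*$, $J$ and $\hat J$ from it as before. Nothing changes where the solution is unique.

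\begin{theorem}\label{ThGeneral}
Keep the assumptions of Theorem~\ref{ThMain} except~\eqref{EqW}, and define the energy by~\eqref{EqJext}. Then the infimum in~\eqref{EqJext} is attained whenever it is finite, and there are $\chi^{opt},\hat\chi^{opt}\in\Us$ satisfying~\eqref{EqMin} and~\eqref{EqMinHat} in $[0,+\infty]$. Furthermore, $J^*(f,\cdot)$ is Fr\'echet differentiable, with derivative~\eqref{EqDer}, at every $\chi\in\Us$ with no undamped mode at $f$. If this holds for all $f\in I$, then $\hat J^*$ is Fr\'echet differentiable at $\chi$, with derivative~\eqref{EqDerHat}.
\end{theorem}

\begin{proof}
The assertions on derivatives were proved in Subsection~\ref{SubDer}, applied to $\{f\}$ and to $I$. Note also that Lemmas~\ref{LemNorm} and~\ref{LemDense} do not use~\eqref{EqW}.

\emph{Existence of the minima.} Let $(f_j,\chi_j)\to(f,\chi)$, and write $L_j$ and $L$ for the corresponding operators. Suppose that $L_ju_j=b$ and $Q(u_j)\to q<+\infty$. Since $L_j\to L$ in norm and $L-\Id$ is compact, any bounded sequence $(v_j)$ for which $L_jv_j$ converges has a convergent subsequence.

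If $(u_j)$ were unbounded, a subsequence of $u_j/\|u_j\|$ would thus converge to a unit vector $v$ with $Lv=0$ and $Q(v)=0$. As $A+B>0$ and $\Omega$ is connected, $v$ would be constant, and then zero by~\eqref{EqKer}. So $(u_j)$ is bounded, and a subsequence converges to some $u$ with $Lu=b$ and $Q(u)=q$.

This shows that $J^*$ is lower semicontinuous and, for a constant sequence $(f_j,\chi_j)$, that a finite infimum in~\eqref{EqJext} is attained. By Fatou's lemma $\hat J^*$ is lower semicontinuous too. Both minima therefore exist on the compact set $\Us$.

\emph{Equality with the infima.} Fix $\chi\in\Us$ and take $\chi_j$ from Lemma~\ref{LemDense}. Let $N$ be the span of the kernels of $L(f,\chi)$, $f\in I$, and let $W=N^\perp$. By~\eqref{EqKer}, $N$ is finite-dimensional and invariant under the self-adjoint operator $M$, and the traces of its elements vanish on $\{\chi>0\}$. For $\chi'=\chi$ or $\chi'=\chi_j$, the operator $T_{\alpha\chi'}$ and its adjoint $T_{\overline\alpha\chi'}$ therefore vanish on $N$. Hence $L(f,\chi')$ preserves $N$ and $W$, and its restriction to $N$ does not depend on $\chi'$.

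On $W$, the operator $L(f,\chi)$ is injective, hence invertible, for every $f\in I$. By Lemma~\ref{LemNorm} and compactness, $L(f,\chi_j)\to L(f,\chi)$ in norm, uniformly in $f$. So for large $j$ all the operators $L(f,\chi_j)|_W$ are invertible, and their inverses converge uniformly in $f$. Let $b_W$ be the projection of $b$ on $W$. In any solution for $(f,\chi)$, replace the $W$-component $(L(f,\chi)|_W)^{-1}b_W$ by $(L(f,\chi_j)|_W)^{-1}b_W$. The result is a solution for $(f,\chi_j)$. As $\sqrt Q$ is a continuous seminorm, we get
\[
\sqrt{J(f,\chi_j)}\le\sqrt{J^*(f,\chi)}+o(1)\qquad\text{uniformly in }f\in I.
\]
Thus $\limsup_jJ(f_0,\chi_j)\le J^*(f_0,\chi)$ and, by Minkowski's inequality, $\limsup_j\hat J(\chi_j)\le\hat J^*(\chi)$. The infima over $\U$ are therefore at most the minima over $\Us$. The reverse inequalities hold because $\U\subset\Us$.
\end{proof}

\begin{thebibliography}{99}

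\bibitem{ALPR} N.~Alami, E.~Lucyszyn, R.~Pain Dit Hermier and A.~Rozanova-Pierrat, \emph{Parametric shape optimization for the convected Helmholtz equation with a generalized Myers boundary condition}, arXiv:2504.00658, 2025.

\bibitem{Allaire} G.~Allaire, \emph{Conception optimale de structures}, Springer, Berlin, 2007.

\bibitem{Biegert} M.~Biegert, \emph{On traces of Sobolev functions on the boundary of extension domains}, Proc. Amer. Math. Soc. 137 (2009), 4169--4176.

\bibitem{CST} H.~Christianson, E.~Schenck and M.~Taylor, \emph{Wave decay with singular damping}, arXiv:2503.04917, 2025.

\bibitem{Claret} G.~Claret, \emph{Helmholtz transmission problem and intrinsic impedance scattering problem on extension domains}, arXiv:2601.14866, 2026.

\bibitem{HP} A.~Henrot and M.~Pierre, \emph{Variation et optimisation de formes}, Springer, Berlin, 2005.

\bibitem{HRT21} M.~Hinz, A.~Rozanova-Pierrat and A.~Teplyaev, \emph{Non-Lipschitz uniform domain shape optimization in linear acoustics}, SIAM J. Control Optim. 59 (2021), 1007--1032.

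\bibitem{HRT23} M.~Hinz, A.~Rozanova-Pierrat and A.~Teplyaev, \emph{Boundary value problems on non-Lipschitz uniform domains: stability, compactness and the existence of optimal shapes}, Asymptot. Anal. 134 (2023), 25--61.

\bibitem{Jones} P.~W.~Jones, \emph{Quasiconformal mappings and extendability of functions in Sobolev spaces}, Acta Math. 147 (1981), 71--88.

\bibitem{MMR} F.~Magoul\`es, M.~Menoux and A.~Rozanova-Pierrat, \emph{Frequency range non-Lipschitz parametric optimization of a noise absorption}, arXiv:2409.06292, 2024.

\bibitem{MNOR} F.~Magoul\`es, T.~P.~K.~Nguyen, P.~Omnes and A.~Rozanova-Pierrat, \emph{Optimal absorption of acoustic waves by a boundary}, SIAM J. Control Optim. 59 (2021), 561--583.

\bibitem{MP} I.~Mazari and Y.~Privat, \emph{Qualitative analysis of optimisation problems with respect to non-constant Robin coefficients}, arXiv:2110.05930, 2021.

\bibitem{Sierpinski} W.~Sierpi\'nski, \emph{Sur les fonctions d'ensemble additives et continues}, Fund. Math. 3 (1922), 240--246.

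\end{thebibliography}

\end{document}
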